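# Coverage Loss and the Sample Complexity of Re-Training on Successes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data a policy needs in order to improve by repeatedly imitating its own successful episodes in a stochastic environment. Existing convergence results for this loop assume that every re-training step is exact. Suppose the base policy gives probability at least $1/C$ to the action sequences of a good strategy, and that episodes have at most $m$ turns. We prove that $O(\log(eC)/\varepsilon)$ rounds match that strategy up to a factor $1-\varepsilon$. The batch size is $(eC)^{O(\min\{m,\log(1/\varepsilon)\})}$ times a polynomial in $1/\varepsilon$ and the complexity of the policy class. The order of this exponent is optimal, already for tabular maximum likelihood with $m+1$ decision states, so no bound polynomial in $C$ and $1/\varepsilon$ exists. The cause is *coverage loss*: re-training temporarily suppresses actions that it will need later. Our analysis extends the correspondence between re-training and cooling of Karwowski and Douglas (2025) to an identity that holds under random dynamics. It also shows that starting episodes with the base policy restores a polynomial bound.

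## 1 INTRODUCTION

A common way to train an agent is to run it, discard the failed episodes, fit a new policy to the rest, and repeat. With unlimited data, each round conditions the current policy on success. In practice each round sees a finite batch, drawn from a policy that earlier rounds have already altered. It is therefore necessary to separate the question:

> *(1) Does exact re-training converge to a good policy?*

from the question:

> *(2) Does re-training keep generating the data that it needs in order to get there?*

Question (1) has a positive answer (Štrupl et al., 2022; Brun and Sun, 2026). To our knowledge, Question (2) has been open for stochastic environments.

For deterministic dynamics, a result of Karwowski and Douglas (2025) suggests what to expect. They show that $k$ rounds of re-training amount to conditioning once at inverse temperature $k$. An action sequence with success probability $w$ is reweighted by $w^k$, so the best sequence never becomes less likely. The next example shows how randomness removes this protection.

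```
  s_1 --go--> o --1/2--> s_2 --go--> o --1/2--> ... --1/2--> z
   |          |           |          |
  stop       1/2         stop       1/2
              |                      |
              u                      u
```

*Figure 1: The corridor of Example 1.1. Circles are random transitions. Every side branch leads to the same lock $u$.*

**Example 1.1 (Corridor of locks).** An agent passes junctions $s_1,\dots,s_L$, starting at $s_1$.

- At a junction, *stop* ends the episode with success probability $7/8$.
- The action *go* leads with equal probabilities to the lock $u$ or to the next junction. After $s_L$, the next junction is replaced by a second lock $z$.
- At either lock, *key* succeeds surely and *skip* succeeds with probability $1/2$.

The base policy chooses *go* with probability $1/2$ and *key* with probability $\kappa=2^L/C$.

Always choosing *go* and *key* succeeds surely. The base policy gives each action sequence of this strategy probability at least $1/C$.

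A round of exact re-training at most doubles the probability of *key*, so keys stay rare for about $\log C$ rounds. During that time *go* is worse than *stop*, and it loses a constant factor per round at all $L$ junctions simultaneously. The probability of reaching $z$ falls to $C^{-\Omega(L)}$. Exact re-training eventually recovers. A finite batch forgets the key at $z$, at a cost of $2^{-L-2}$ in success probability.

We prove that this example is the worst case, up to a constant in the exponent.

### 1.1 Contributions and outline

We answer Question (2) with matching upper and lower bounds. Section 2 reviews earlier work and Section 3 defines the training loop. Section 4 measures how much coverage can be lost. We then obtain three results.

- **Theorem 5.1** bounds the fitting error that re-training tolerates, with no assumption on the coverage of later iterates. Corollary 5.2 turns this into a sample bound for general policy classes.
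- **Theorem 5.3** shows that the resulting exponent of $C$, of order $\min\{m,\log(1/\varepsilon)\}$, cannot be improved.
- **Theorem 6.1** shows that a polynomial batch suffices if the base policy plays a random-length prefix of each episode.

Section 7 discusses limitations. Appendix A contains the proofs.

## 2 RELATED WORK

**Success conditioning** appears as expectation-maximisation for control (Dayan and Hinton, 1997), as reward-weighted regression (Peters and Schaal, 2007), and as rejection-sampling fine-tuning of language models (Zelikman et al., 2022; Dong et al., 2023; Singh et al., 2024). Štrupl et al. (2022) prove convergence of the exact iteration. Russo (2026) characterises one step as a trust-region update. The closest convergence result is that of Brun and Sun (2026): in discounted MDPs, $O(1/\varepsilon^p)$ exact iterations suffice, with an instance-dependent $p>1$. We allow inexact steps, and Remark 4.6 also lowers this exponent to one, up to a logarithm.

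**Re-training as cooling** is the idea we take from Karwowski and Douglas (2025). They prove that exact re-training improves the success probability, that it coincides with lowering a temperature under deterministic dynamics, and that the coincidence fails under random dynamics. They do not study sampling error. Proposition 4.4 adapts their telescoping argument and keeps the term that fails to cancel.

**Return-conditioned imitation** can mistake luck for skill (Paster et al., 2022). Brandfonbrener et al. (2022) give finite-sample guarantees for a single offline round in nearly deterministic environments. Štrupl et al. (2025) study repeated rounds near deterministic dynamics, and explicitly set aside sampling and function approximation. We place no restriction on the dynamics.

**Coverage** by the base model governs the cost of best-of-$N$ selection and self-improvement (Huang et al., 2025; Chen et al., 2025). Those analyses concern the generation of one response. Our coverage parameter is a multi-turn analogue of the one used by Huang et al.

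**Policy optimisation** is often analysed through the divergence from a comparator policy (Even-Dar et al., 2009; Agarwal et al., 2021). A similar potential appears in the theory of alternating minimisation (Csiszár and Tusnády, 1984). Estimation error is usually controlled by an exploratory start distribution (Kakade and Langford, 2002; Bagnell et al., 2003), a device we borrow in Section 6. Section 5 has to work without it, because the plain loop only sees its own episodes.

## 3 PRELIMINARIES

An environment is a finite tree of histories, with root $s_0$ and at most $H$ steps per episode. At a non-terminal history $s$, the agent picks an action $a$ and the environment draws an extension $s'\sim P(\cdot|s,a)$. A terminal history $\tau$ is a *trajectory*, and has reward $R(\tau)\in\{0,1\}$. A random prompt is modelled by a root with one action. This setting includes episodic MDPs and partially observed problems.

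We say that $s$ is *above* $c$ if $s$ is a prefix of $c$, possibly $c$ itself. In that case $\pi[s,c]$ is the product of the action probabilities of a policy $\pi$ between them, and $P[s,c]$ is the product of the transition probabilities. We omit $s$ when $s=s_0$. Logarithms are natural unless marked otherwise.

Write $V^\pi(s)$ and $Q^\pi(s,a)$ for success probabilities, and $J(\pi)=V^\pi(s_0)$. Let $q^\pi$ be the law of a trajectory given success. It passes through $s$ with probability
$$q^\pi(s)=P[s]\,\pi[s]\,V^\pi(s)/J(\pi).\tag{1}$$
By Bayes' rule, its actions and transitions follow
$$\mathcal G\pi(a|s)=\frac{\pi(a|s)Q^\pi(s,a)}{V^\pi(s)},\qquad P^\pi(s'|s,a)=\frac{P(s'|s,a)V^\pi(s')}{Q^\pi(s,a)}.$$
Where a denominator vanishes, we use $\pi$ and $P$ respectively. Exact re-training is the map $\mathcal G$.

**Definition 3.1 (Self-training).** Fix a policy class $\Pi$, a base policy $\pi_0\in\Pi$ and a batch size $n$. In round $j$, run $\pi_j$ until $n$ successful trajectories $\tau_1,\dots,\tau_n$ have been collected. Let $\pi_{j+1}$ maximise $\sum_i\log\pi[\tau_i]$ over $\pi\in\Pi$.

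We abbreviate $V^{\pi_j},Q^{\pi_j},J(\pi_j),q^{\pi_j}$ to $V_j,Q_j,J_j,q_j$.

**Definition 3.2 (Covered value).** For $C\ge1$, let $J_C$ be the maximum, over deterministic policies $\pi^*$, of
$$\Pr\nolimits_{\pi^*}\big(R(\tau)=1\text{ and }\pi_0[\tau]\ge1/C\big).$$

We assume $J_C>0$. Then $J_0\ge J_C/C$. If the base policy gives probability at least $1/C$ to every action sequence of some deterministic optimal policy, then $J_C$ is the optimal value.

**Definition 3.3 (Turns).** Split a trajectory after each transition whose law is not a point mass. A piece that contains a choice between two or more actions is a *turn*. We write $m\ge1$ for a bound on the number of turns in a trajectory.

A single long response to a random prompt is one turn. Each random tool output or user reply starts another.

**Definition 3.4 (Fitting error).** Given $\pi$ and $\pi'$, let $q'$ be the law with actions from $\pi'$ and transitions from $P^\pi$. Set
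$$\operatorname{err}(\pi,\pi')=\sum_\tau\Big(\sqrt{q^\pi(\tau)}-\sqrt{q'(\tau)}\Big)^2.$$
When both processes start from a history $s$ with $V^\pi(s)>0$, we write $\operatorname{err}(\pi,\pi';s)$.

Maximum likelihood controls this error. Let $d_n$ be the logarithm of the smallest size of a family of functions $u(a|s)\ge0$ with two properties. Each member has $\sum_a u(a|s)\le1+1/(nH)$, and each policy in $\Pi$ is dominated pointwise by some member.

**Proposition 3.5.** *If $\mathcal G\pi_j\in\Pi$, then with probability at least $1-\zeta$,*
$$\operatorname{err}(\pi_j,\pi_{j+1})\le\frac{4d_n+4\log(1/\zeta)+8}{n}.$$

This is the usual likelihood bound (van de Geer, 2000; Foster et al., 2024). In an acyclic MDP with $S$ states and $A$ actions, the tabular class is closed under $\mathcal G$. Rounding probabilities upwards gives $d_n\le SA\log(1+nHA)$.

## 4 THE THEORY OF COVERAGE LOSS

We start with what a small fitting error guarantees. The first statement makes monotone improvement robust.

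**Proposition 4.1 (Approximate improvement).** *If $V^\pi(s)>0$, then*
$$V^{\pi'}(s)\ge\big(1-\tfrac12\operatorname{err}(\pi,\pi';s)\big)^2\,V^\pi(s)\ge\big(1-\operatorname{err}(\pi,\pi';s)\big)V^\pi(s).$$

Fix an accuracy $\varepsilon\in(0,1/2]$. Throughout, we use
$$\Lambda=1+\log C,\qquad b=\lceil\Lambda\rceil,\qquad B=\lceil4/\varepsilon\rceil,\qquad K=bB,\qquad\eta=(K+2)^{-2}.$$
The number of rounds will be $K=O(\Lambda/\varepsilon)$.

**Definition 4.2 (Faithful histories).** A history $s$ is *faithful in round $j$* if
$$q_j(s)>0,\qquad\Big|\log\frac{\pi_{j+1}[s]}{\mathcal G\pi_j[s]}\Big|\le\eta,\qquad V_{j+1}(s)\ge e^{-\eta}V_j(s).$$
A path is faithful if all its histories are, including both endpoints.

**Proposition 4.3.** *A trajectory drawn from $q_j$ fails to be faithful in round $j$ with probability at most $9\operatorname{err}(\pi_j,\pi_{j+1})/\eta^2$.*

This controls the histories that the learner visits. We need to control those of a good strategy.

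Fix $\pi^*$ attaining $J_C$. Let $\mathcal L_0$ be the set of its successful trajectories with $P[\tau]>0$ and $\pi_0[\tau]\ge1/C$. For a non-empty $\mathcal L\subseteq\mathcal L_0$, define
$$U(s)=\sum_{\tau\in\mathcal L\text{ extending }s}P[s,\tau],\qquad r(\tau)=\frac{P[\tau]}{U(s_0)}\quad(\tau\in\mathcal L).$$
Thus $U$ is the value of $\pi^*$ when only $\mathcal L$ counts as success, and $r$ is its law given that event. A *cut* is a set of prefixes of trajectories in $\mathcal L$ that meets each of these trajectories exactly once. Under $r$, the path from $s$ reaches a cut element $c$ with probability $r(c|s)=P[s,c]U(c)/U(s)$.

**Proposition 4.4 (Cooling with a remainder).** *Let $s$ be above an element $c$ of a cut, and put $Y^\pi(s,c)=P^\pi[s,c]/r(c|s)$. Then $\mathbb E_r[Y^\pi(s,c)\mid s]\le1$. Moreover, whenever $q^\pi(c)>0$,*
$$\frac{\mathcal G\pi[s,c]}{\pi[s,c]}=\frac{U(s)}{V^\pi(s)}\cdot\frac{V^\pi(c)}{U(c)}\cdot\frac1{Y^\pi(s,c)}.\tag{2}$$

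Along deterministic transitions $Y^\pi=1$, and (2) is the reweighting that produces cooling. In general, the whole discrepancy is one non-negative variable of mean at most one.

**Corollary 4.5 (Exact re-training).** *If $\pi_{j+1}=\mathcal G\pi_j$ for every $j$, then $J_k\ge J_C\,C^{-1/k}$ for all $k\ge1$.*

**Remark 4.6.** The proof uses only finitely many finite paths, so it also covers discounted MDPs. With discount $\gamma$, rewards in $[0,1]$ and values normalised by $1-\gamma$, it gives an $\varepsilon$-optimal policy after
$$O\!\left(\frac{\log(2/\varepsilon)\log(1/\pi_{\min})}{(1-\gamma)\varepsilon}\right)$$
exact iterations. Here $\pi_{\min}>0$ is the smallest initial action probability.

### 4.1 Settled histories

With inexact steps, some trajectories of $\mathcal L_0$ will be forgotten and must be removed from the comparison. Removing them lowers $U$. The learner may then overtake $U$ at some histories and abandon the actions of $\pi^*$ there, which appears to force further removals. We prevent this cascade by ending the comparison wherever the learner has caught up.

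**Definition 4.7 (Settled histories and clean sets).** A history $s$ is *settled at time $k$* if $V_j(s)\ge U(s)$ for some $j\le k$. For $\tau\in\mathcal L$, let $c_k(\tau)$ be its first history settled at time $k$. The set $\mathcal L$ is *clean up to time $k$* if, for every $\tau\in\mathcal L$ and $j<k$, the path to $c_j(\tau)$ is faithful in round $j$.

Every $\tau\in\mathcal L$ is itself settled, so $c_k$ defines a cut. This cut can only move towards the root when $k$ increases or $\mathcal L$ shrinks. In particular, **non-empty subsets of clean sets are clean**.

We measure coverage loss by the non-negative, additive cost
$$X_k(s,c)=-\log\pi_k[s,c].$$

**Proposition 4.8 (Coverage from every history).** *Let $\mathcal L$ be clean up to time $k\le K$.*

1. *For $j\le k$, we have $V_j(c_j)\ge e^{-j\eta}U(c_j)$.*
2. *If $s$ lies strictly above $c_k$ on a trajectory of $\mathcal L$, then*
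$$\mathbb E_r[X_k(s,c_k)\mid s]+\sum_{j<k}\log\frac{U(s)}{V_j(s)}\le\Lambda-\tfrac12,$$
*and every term of the sum is positive.*

A bound at the root alone would give only Markov's inequality, and hence an exponent of at least order $1/\varepsilon$. A bound at every history gives exponential tails, by the argument of Khas'minskii (1959).

**Corollary 4.9 (Tails of coverage loss).** *Under the same assumption, $X_k(s_0,c_k)\le m\Lambda$ on all of $\mathcal L$. For every $\ell>0$,*
$$r\big(X_k(s_0,c_k)>2\Lambda\ell\big)\le2e^{-\ell}.$$

## 5 SURVIVING COVERAGE LOSS

Our main theorem is deterministic. It applies to any sequence of policies with small fitting errors, however they were obtained.

**Theorem 5.1 (Tolerance to fitting error).** *Let*
$$\alpha=\min\{m,\,36\log(1/\varepsilon)\},\qquad\delta=\frac{\varepsilon\eta^2}{100K\,(eC)^\alpha}.$$
*If $\operatorname{err}(\pi_j,\pi_{j+1})\le\delta$ for all $j<K$, then $J_K\ge(1-\varepsilon)J_C$. In addition, $J_j\ge J_C/(2C)$ for every $j\le K$.*

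The proof alternates between two steps. Corollary 4.9 shows that most of a clean set is still covered. Proposition 4.3 then shows that most of it remains clean in the following rounds.

**Corollary 5.2 (Sample complexity).** *Suppose $\Pi$ is closed under $\mathcal G$. There is an absolute constant $C_1$ such that, if*
$$n\ge C_1\,(eC)^\alpha\,\frac{\Lambda^5}{\varepsilon^6}\,\big(d_n+\log(K/\zeta)\big),$$
*then self-training achieves $J_K\ge(1-\varepsilon)J_C$ with probability at least $1-\zeta$. On the same event, each policy used has success probability at least $J_C/(2C)$.*

The horizon and the number of histories enter only through $d_n$ and $\alpha$. For one turn, the batch size is linear in $C$ up to logarithms. For fixed accuracy, it is polynomial in $C$ however many turns there are.

### 5.1 A matching lower bound

*Tabular self-training* sets each visited state's action probabilities to their frequencies in the batch. It leaves unvisited states unchanged. This is an instance of Definition 3.1, and its policy class is closed under $\mathcal G$.

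**Theorem 5.3 (Forgetting).** *Let $m\ge1$, $C\ge2^{17m}$ and $n\le C^{m/200}$. There is an acyclic MDP with at most $m+1$ decision states, two actions at each, and at most $m$ turns, together with a base policy for which $J_C=1$, such that the following holds. With probability at least $0.99$, tabular self-training with batch size $n$ satisfies*
$$J_k\le1-2^{-m-1}\qquad\text{for every }k\ge0.$$

For $\varepsilon\le1/8$, apply this theorem with $\min\{m,\lfloor\log_2(1/\varepsilon)\rfloor-2\}$ turns. Together with Corollary 5.2, it gives the following.

**Corollary 5.4.** *Fix $m$ and $\varepsilon\le1/8$, and consider tabular MDPs with $m+1$ decision states, two actions and at most $m$ turns. As $C\to\infty$, the worst-case batch size that self-training needs to reach $(1-\varepsilon)J_C$ with probability $1/2$ is*
$$C^{\Theta(\min\{m,\log(1/\varepsilon)\})},$$
*with absolute constants in the exponent.*

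Now take $C=2^{17m}$ and $\varepsilon=2^{-m-2}$. Both $C$ and $1/\varepsilon$ are $2^{O(m)}$, but Theorem 5.3 requires a batch of size $2^{\Omega(m^2)}$. Hence no polynomial in $C$, $1/\varepsilon$ and the size of the MDP suffices.

## 6 COVERAGE LOSS AND ROLL-INS

Proposition 4.8 shows that coverage from any one unsettled history remains good. The large exponent arises because losses multiply along a path. This suggests letting the base policy take the learner to each history.

In *self-training with roll-ins*, each episode begins by drawing $t$ uniformly from $\{0,\dots,H-1\}$. The base policy acts for $t$ steps, or until the episode ends, and the current policy acts afterwards. We keep $n$ successful episodes and maximise the likelihood of the actions taken after the switch.

**Theorem 6.1 (Roll-ins).** *Suppose $\Pi$ is closed under $\mathcal G$. There is an absolute constant $C_2$ such that, if*
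$$n\ge C_2\,\frac{C^3H^3\Lambda^5}{\varepsilon^6J_C}\,\big(d_n+\log(K/\zeta)\big),$$
*then self-training with roll-ins achieves $J_K\ge(1-\varepsilon)J_C$ with probability at least $1-\zeta$. On the same event, every round accepts episodes with probability at least $J_C/(2CH)$.*

The variant needs neither a value function nor the ability to reset the environment mid-episode. On the corridor, it is superpolynomially more efficient than the plain loop.

## 7 DISCUSSION

**Coverage loss as a diagnostic.** Proposition 4.1 says that the success rate can barely decrease between accurate rounds. It stays well behaved even while an action needed for optimality is being forgotten. A rising training curve is therefore no evidence that coverage has been preserved. Theorem 5.3 also shows that experience with single responses need not transfer to interactive tasks, since the exponent of $C$ grows with the number of turns.

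**Limitations and future work.** The comparator in $J_C$ is deterministic, so we do not pool base probability over many equivalent phrasings of an action. Extending Theorem 5.1 to randomised comparators with bounded density ratio is open. The sample bounds assume closure under $\mathcal G$, although Theorem 5.1 allows any approximation error below its threshold. We have not optimised the powers of $\varepsilon$ or the constants in the exponent. The lower bound concerns the unsmoothed loop of Section 5.1. It is not a barrier for other algorithms, as Theorem 6.1 shows.

## A PROOFS

### A.1 Proof for Section 3

**Proof of Proposition 3.5.** Condition on $\pi=\pi_j$ and write $q=q^\pi$. For a member $u$ of the dominating family, set
$$q_u(\tau)=P^\pi[\tau]\,u[\tau],\qquad\beta(u)=\sum_\tau\sqrt{q(\tau)q_u(\tau)}.$$
The mass of $q_u$ is at most $(1+1/(nH))^H\le1+2/n$.

The variable $\prod_i\sqrt{u[\tau_i]/\mathcal G\pi[\tau_i]}$ has mean $\beta(u)^n$. By Markov's inequality and a union bound, with probability at least $1-\zeta$ it is at most $\beta(u)^ne^{d_n}/\zeta$ for every $u$.

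Choose $u\ge\pi_{j+1}$. Since $\pi_{j+1}$ maximises the likelihood over a class containing $\mathcal G\pi$, the variable is at least one. Hence $\beta(u)\ge1-(d_n+\log(1/\zeta))/n$, and
$$\|\sqrt q-\sqrt{q_u}\|_2^2\le\frac{2+2d_n+2\log(1/\zeta)}n.$$
The law $q'$ of Definition 3.4 satisfies $q'\le q_u$, so $\|\sqrt{q_u}-\sqrt{q'}\|_2^2\le\sum(q_u-q')\le2/n$. Combine the two bounds using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 4.1.** Let $\beta(s)=1-\frac12\operatorname{err}(\pi,\pi';s)$. Summing over trajectories that extend $s$,
$$\beta(s)=\sum_\tau\sqrt{\frac{P[s,\tau]\pi[s,\tau]R(\tau)}{V^\pi(s)}\cdot P^\pi[s,\tau]\pi'[s,\tau]}.$$
Exchange the positions of $\pi$ and $\pi'$ under the root and apply Cauchy–Schwarz:
$$\beta(s)^2\le\Big(\sum_\tau\frac{P[s,\tau]\pi'[s,\tau]R(\tau)}{V^\pi(s)}\Big)\Big(\sum_\tau P^\pi[s,\tau]\pi[s,\tau]\Big)=\frac{V^{\pi'}(s)}{V^\pi(s)}.\qquad∎$$

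**Proof of Proposition 4.3.** Let $F$ consist of the histories $s$ with $q_j(s)>0$ that are the first unfaithful history on their path. No trajectory passes through two of them.

For $s\in F$, put $\rho=\pi_{j+1}[s]/\mathcal G\pi_j[s]$, and let $\beta(s)\in[0,1]$ be as in the previous proof. The trajectories through $s$ contribute
$$q_j(s)\big(1+\rho-2\beta(s)\sqrt\rho\big)\ge q_j(s)\max\big\{(1-\sqrt\rho)^2,\ 1-\beta(s)^2\big\}$$
to the fitting error.

If $|\log\rho|>\eta$, the first term in the maximum is at least $(1-e^{-\eta/2})^2\ge\eta^2/9$. Otherwise $V_{j+1}(s)<e^{-\eta}V_j(s)$. Proposition 4.1 then gives $1-\beta(s)^2\ge1-e^{-\eta}\ge\eta^2/9$. Summing over $F$ proves the claim. ∎

**Proof of Proposition 4.4.** We have $\mathbb E_r[Y^\pi(s,c)\mid s]=\sum_cP^\pi[s,c]$, where the sum is over cut elements below $s$. These are probabilities of disjoint events when the deterministic policy $\pi^*$ acts under $P^\pi$. Their sum is therefore at most one.

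Write the path as $s=x_0,\dots,x_t=c$, with actions $a_0,\dots,a_{t-1}$. If $q^\pi(c)>0$, all values along it are positive, and
$$\frac{\mathcal G\pi[s,c]}{\pi[s,c]}=\prod_i\frac{Q^\pi(x_i,a_i)}{V^\pi(x_i)}=\frac{V^\pi(c)}{V^\pi(s)}\prod_i\frac{Q^\pi(x_i,a_i)}{V^\pi(x_{i+1})}=\frac{V^\pi(c)}{V^\pi(s)}\cdot\frac{P[s,c]}{P^\pi[s,c]}.$$
Substituting $P[s,c]=r(c|s)U(s)/U(c)$ gives (2). ∎

**Proof of Corollary 4.5.** Use $\mathcal L_0$ itself as the cut. By induction, its trajectories have positive probability under every $q_j$. Take logarithms in (2). Jensen's inequality gives $\mathbb E_r\log Y^{\pi_j}\le0$, so
$$\log(J_C/J_j)\le\mathbb E_r\big[X_j(s_0,\tau)-X_{j+1}(s_0,\tau)\big].$$
Summing over $j<k$ bounds the right-hand side by $\log C$. Proposition 4.1 gives $J_j\le J_k$, and the result follows. ∎

**Proof of Remark 4.6.** After each action, end the episode with probability $1-\gamma$, and then declare success with probability equal to the reward. This multiplies $Q$ and $V$ by $1-\gamma$ and leaves the update unchanged.

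Let $T=\lceil\log(2/\varepsilon)/(1-\gamma)\rceil$. The successes of a deterministic optimal policy within $T$ steps have probability at least $J^*-\varepsilon/2$, where $J^*$ is the optimal value. They are covered with $C=\pi_{\min}^{-T}$. Exact iterates have non-decreasing values in this setting too (Brun and Sun, 2026, Lemma 1). The preceding proof thus gives $J_k\ge J^*-\varepsilon/2-T\log(1/\pi_{\min})/k$. ∎

**Proof of Proposition 4.8.** For part 1, let $c=c_j(\tau)$, and choose $i\le j$ with $V_i(c)\ge U(c)$. The history $c$ is above each of $c_i(\tau),\dots,c_{j-1}(\tau)$. It is therefore faithful in rounds $i,\dots,j-1$, and its value loses at most a factor $e^{-\eta}$ in each.

For part 2, neither $s$ nor any of its prefixes is settled at time $k$. Hence $U(s)>V_j(s)$ for $j\le k$, and all the cuts $c_j$ with $j\le k$ lie strictly below $s$. Put $\Phi_j=\mathbb E_r[X_j(s,c_j)\mid s]$. The definition of $\mathcal L_0$ gives $\Phi_0\le\log C$.

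For $j<k$, both $s$ and $c_j$ are faithful in round $j$, so
$$\Big|\log\frac{\pi_{j+1}[s,c_j]}{\mathcal G\pi_j[s,c_j]}\Big|\le2\eta.$$
Together with (2) and part 1, this gives
$$X_{j+1}(s,c_j)\le X_j(s,c_j)-\log\frac{U(s)}{V_j(s)}+\log Y^{\pi_j}(s,c_j)+(j+2)\eta.$$
Costs are non-negative and $c_{j+1}$ is above $c_j$, so $X_{j+1}(s,c_{j+1})\le X_{j+1}(s,c_j)$. Taking expectations and using Jensen's inequality,
$$\Phi_{j+1}\le\Phi_j-\log\frac{U(s)}{V_j(s)}+(j+2)\eta.$$
Sum over $j<k$ and use $\sum_{j<K}(j+2)\eta\le1/2$. ∎

**Proof of Corollary 4.9.** Consider a turn starting at a history $s$ strictly above the cut. Under $\pi^*$, the cost paid in that turn before reaching the cut is determined by $s$. It is thus at most $\mathbb E_r[X_k(s,c_k)\mid s]\le\Lambda$. Pieces without a choice cost nothing, which proves the first claim.

For the second, let $x_t\ge0$ be the cost at step $t$, set to zero once the cut is reached. Let $Z_t=\sum_{i\ge t}x_i$. The history $s_t$ determines $x_t$, and Proposition 4.8 gives $\mathbb E_r[Z_t\mid s_t]\le\Lambda$. For every integer $p\ge1$,
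$$Z_t^p=\sum_{i\ge t}(Z_i^p-Z_{i+1}^p)\le p\sum_{i\ge t}x_iZ_i^{p-1}.$$
Conditioning each summand on $s_i$ and inducting on $p$ gives $\mathbb E_r[Z_t^p\mid s_t]\le p!\,\Lambda^p$. Hence $\mathbb E_re^{Z_0/(2\Lambda)}\le2$, and Markov's inequality finishes the proof. ∎

### A.3 Proof of Theorem 5.1

Proposition 4.1 gives
$$J_j\ge(1-\delta)^{j-i}J_i\ge(1-\varepsilon/4)J_i\qquad(i\le j\le K).\tag{3}$$
Taking $i=0$ proves the last claim of the theorem. For the first, it suffices to find one iterate with $J_j\ge(1-3\varepsilon/4)J_C$. We may therefore assume
$$J_j<(1-\varepsilon/2)J_C\qquad\text{for all }j\le K.$$

Call $\mathcal L$ *large* if $U(s_0)\ge(1-\varepsilon/2)J_C$. For a large set, $J_j<U(s_0)$ for all $j\le K$, so the root is never settled. We will construct a large set that is clean up to time $K$.

**Lemma A.1 (Transfer).** *Let $\mathcal L$ be large, and fix a cut and a round $j<K$. Consider the cut elements $c$ such that*
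$$V_j(c)\ge e^{-1/2}U(c),\qquad X_j(s_0,c)\le\alpha\Lambda+\tfrac12,$$
*and the path to $c$ is unfaithful in round $j$. Their total $r$-probability is at most $\varepsilon/(4K)$.*

*Proof.* By (1), each such $c$ satisfies
$$q_j(c)\ge e^{-\alpha\Lambda-1}\frac{P[c]U(c)}{U(s_0)}=\frac{r(c)}{e\,(eC)^\alpha}.$$
Passing through distinct cut elements gives disjoint events, and each event implies that the trajectory is unfaithful. Proposition 4.3 bounds the total $r$-probability by $9e\,(eC)^\alpha\delta/\eta^2\le\varepsilon/(4K)$. ∎

**Lemma A.2 (Few turns).** *Suppose $\alpha=m$. If $\mathcal L$ is large and clean up to time $k<K$, then it has a subset of $r$-probability at least $1-\varepsilon/(4K)$ that is clean up to time $k+1$.*

*Proof.* By Proposition 4.8 and Corollary 4.9, every element of the cut $c_k$ satisfies both inequalities of Lemma A.1 with $j=k$. Remove the trajectories whose path to this cut is unfaithful in round $k$. Removal only moves cuts upwards, so the remaining set is clean up to time $k+1$. ∎

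For the other case we advance $b$ rounds at a time. A union bound over single rounds would add a term $\log\log C$ to the exponent.

**Lemma A.3 (Many turns).** *Suppose $\alpha=36\log(1/\varepsilon)$. If $\mathcal L$ is large and clean up to time $k\le K-b$, then it has a subset of $r$-probability at least $1-\varepsilon/(2B)$ that is clean up to time $k+b$.*

*Proof.* Let $\ell=\alpha/4$. Keep the cut $c=c_k$ fixed throughout the proof, and write $Y_j=Y^{\pi_j}(s_0,c)$. Call $c$ *remote* if
$$X_k(s_0,c)>2\Lambda\ell\qquad\text{or}\qquad\sum_{j=k}^{k+b-1}\log\max\{1,Y_j\}>b\ell.$$
The first event has $r$-probability at most $2e^{-\ell}$, by Corollary 4.9. For the second, the AM–GM inequality and Proposition 4.4 give
$$\mathbb E_r\prod_{j=k}^{k+b-1}\max\{1,Y_j\}^{1/b}\le\frac1b\sum_{j=k}^{k+b-1}\mathbb E_r(1+Y_j)\le2.$$
Its probability is therefore also at most $2e^{-\ell}$. Since $\varepsilon\le1/2$ and $B\le4.5/\varepsilon$, remote elements have total probability at most $4\varepsilon^9\le\varepsilon/(4B)$.

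Now let $c$ be non-remote, and let $k\le j<k+b$. Suppose the path to $c$ is faithful in rounds $k,\dots,j-1$. Proposition 4.8 and faithfulness give
$$V_i(c)\ge e^{-i\eta}U(c)\ge e^{-1/2}U(c)\qquad(k\le i\le j).$$
For $k\le i<j$, identity (2) and $J_i<U(s_0)$ give
$$X_{i+1}(s_0,c)\le X_i(s_0,c)+\log Y_i+(i+1)\eta.$$
Summing, and using $b\le2\Lambda$,
$$X_j(s_0,c)\le2\Lambda\ell+b\ell+\tfrac12\le\alpha\Lambda+\tfrac12.$$

By Lemma A.1, the non-remote elements whose path first becomes unfaithful in round $j$ of this block have probability at most $\varepsilon/(4K)$. Over all $b$ rounds, this is at most $\varepsilon/(4B)$.

Remove all trajectories through these elements or through remote ones. On each remaining trajectory, the path to $c$ is faithful throughout the block. The new cuts at times $j\ge k$ lie above $c$, and cleanliness in earlier rounds passes to subsets. The remaining set is thus clean up to time $k+b$. ∎

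**Completion of the proof.** The set $\mathcal L_0$ is clean up to time $0$ and has $U(s_0)=J_C$. Apply Lemma A.2 $K$ times, or Lemma A.3 $B$ times. The relative losses sum to at most $\varepsilon/2$, so every set obtained is large.

The final set is clean up to time $K$. Proposition 4.8 at the root gives
$$\sum_{j<K}\log\frac{U(s_0)}{J_j}\le\Lambda.$$
Since $\Lambda/K\le\varepsilon/4$, some $j<K$ satisfies $J_j\ge e^{-\varepsilon/4}(1-\varepsilon/2)J_C\ge(1-3\varepsilon/4)J_C$. Inequality (3) completes the proof. ∎

**Proof of Corollary 5.2.** We have $1/\delta=O((eC)^\alpha\Lambda^5/\varepsilon^6)$. Apply Proposition 3.5 in each round with failure probability $\zeta/K$, and then apply Theorem 5.1. ∎

### A.4 Proof of Theorem 5.3

**Small batches.** If $n\le C^{1/4}$, use the lock $z$ alone, with base key probability $1/C$. The first batch contains a key with probability at most $2n/C<0.01$. If it contains none, the success probability is $1/2$ in all later rounds. Also $J_0\le3/4$, so the claim holds.

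From now on $n>C^{1/4}$, which forces $m>50$. Use Example 1.1 with $L=m-1$ and $\kappa=2^L/C$. Then $J_C=1$, and there are at most $m$ turns. Put $T=\lfloor\frac14\log_2(1/\kappa)\rfloor$. The hypotheses give
$$\kappa\le2^{-800},\qquad4^L\le\kappa^{-1/8},\qquad n\ge\kappa^{-1/4},\qquad T\ge\tfrac14\log C.$$
In particular, $n\cdot0.95^{LT}\le n\,C^{-m/160}\le1$. Every policy has value between $1/2$ and $1$ at every decision state.

**Keys remain rare.** Fix a lock. Given that $N\ge1$ trajectories in the batch visit it, the number of keys there is binomial with parameters $N$ and $\mathcal G\pi_k(\text{key})\le2\pi_k(\text{key})$. If none visits, the policy there is unchanged. Thus $2^{-k}\pi_k(\text{key})$ is a non-negative supermartingale starting at $\kappa$.

By the maximal inequality, except with probability $2\kappa^{1/4}$, both locks satisfy
$$\pi_k(\text{key})\le2^k\kappa^{3/4}\le\kappa^{1/2}\le\tfrac18\qquad(k\le T).\tag{4}$$

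**The corridor closes.** Under (4), both locks have value at most $9/16$. Backward induction then shows that each junction has value at most $7/8$, and that
$$\tfrac12\le Q_k(s_t,\text{go})\le\tfrac12\big(\tfrac9{16}+\tfrac78\big)=\tfrac{23}{32}.$$
Let $g_{k,t}=\pi_k(\text{go}|s_t)$. If $g_{k,t}\le1/2$, it follows that
$$\frac12\le\frac{\mathcal G\pi_k(\text{go}|s_t)}{g_{k,t}}\le\frac{23/32}{(23/32+7/8)/2}=\frac{46}{51}.\tag{5}$$

Define $y_k=n\prod_{t=1}^L(g_{k,t}/2)$, which is $n$ times the probability of reaching $z$ under $\pi_k$. By (1), the expected number of trajectories in the batch that visit $z$ lies in $[y_k/2,\,2y_k]$.

Suppose $y_k\ge\kappa^{-1/4}$. At each junction, the number of visits and the number of *go* actions are binomial, with means at least $\kappa^{-1/4}/2$. By the Chernoff bound, all $2L$ counts are within $2\%$ of their means, except with conditional probability $4L\exp(-\kappa^{-1/4}/15000)$. On that event, (5) gives
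$$\tfrac14\le g_{k+1,t}/g_{k,t}\le\tfrac{46}{49}<0.95.$$
This preserves $g_{k,t}\le1/2$, and yields $4^{-L}\le y_{k+1}/y_k\le0.95^L$.

Let $k^*$ be the first round with $y_k<\kappa^{-1/4}$. Outside the exceptional events above, $k^*\le T$, because $n\cdot0.95^{LT}\le1$. Moreover,
$$y_{k^*}\ge4^{-L}\kappa^{-1/4}\ge\kappa^{-1/8}.$$
This also holds when $k^*=0$, since $y_0=n4^{-L}$.

**The last key is forgotten.** In round $k^*$, the batch misses $z$ with conditional probability at most $\exp(-\kappa^{-1/8}/2)$. By (4), its expected number of keys at $z$ is at most $2y_{k^*}\cdot2\kappa^{1/2}\le4\kappa^{1/4}$. If it visits $z$ and contains no key there, then $\pi_k(\text{key}|z)=0$ for all $k>k^*$.

The total failure probability is at most
$$6\kappa^{1/4}+4LT\exp(-\kappa^{-1/4}/15000)+\exp(-\kappa^{-1/8}/2)<0.01,$$
where we used $L,T\le\log_2(1/\kappa)$.

Up to round $k^*$ we have $J_k\le7/8$. Afterwards $V_k(z)=1/2$, and so $V_k(s_L)\le7/8$. At each earlier junction,
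$$1-V_k(s_t)\ge\min\big\{\tfrac18,\ \tfrac12(1-V_k(s_{t+1}))\big\}.$$
Therefore $1-J_k\ge2^{-L-2}=2^{-m-1}$. ∎

### A.5 Proof of Theorem 6.1

Let $\nu_j$ be the law of the switching history in an accepted episode of round $j$. For non-terminal $s$,
$$\nu_j(s)\ge P[s]\,\pi_0[s]\,V_j(s)/H.\tag{6}$$
Given $s$, the continuation has law $q_j(\cdot|s)$. Write $\operatorname{err}_j(s)=\operatorname{err}(\pi_j,\pi_{j+1};s)$.

The proof of Proposition 3.5 applies to the joint law of the switching history and its continuation. For $C_2$ large enough, with probability at least $1-\zeta$, it gives
$$\sum_s\nu_j(s)\operatorname{err}_j(s)\le\delta':=\frac{\varepsilon\eta^2J_C}{500KC^3H^3}\qquad(j<K).\tag{7}$$

At the root, (6), (7) and Proposition 4.1 give $J_{j+1}\ge J_j-H\delta'$. Since $KH\delta'\le\varepsilon J_C/(4C)$, the acceptance probability is at least $J_j/H\ge J_C/(2CH)$. It also suffices, as in Appendix A.3, to find one iterate of value at least $(1-3\varepsilon/4)J_C$.

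Assume again that all $J_j<(1-\varepsilon/2)J_C$. Let $\mathcal L$ be large and clean up to time $k<K$. For $s$ strictly above the cut $c_k$, Proposition 4.8 and Jensen's inequality give
$$\pi_k(a^*|s)Q_k(s,a^*)\ge\sum_cP[s,c]\,\pi_k[s,c]\,V_k(c)\ge e^{-1/2}U(s)\,\mathbb E_r\big[e^{-X_k(s,c_k)}\mid s\big]\ge e^{-\Lambda}U(s),$$
where $a^*=\pi^*(s)$. Since $V_k(s)<U(s)$, we obtain
$$V_k(s)\ge e^{-\Lambda}U(s),\qquad\mathcal G\pi_k(a^*|s)\ge e^{-\Lambda}.\tag{8}$$
The first inequality also holds on the cut. All histories on these paths have $q_k(s)>0$.

Put $\theta=\eta^2e^{-\Lambda}/(16H^2)$. Suppose a path to the cut has $\operatorname{err}_k(s)\le\theta$ at each non-terminal history. Proposition 4.1 gives $V_{k+1}(s)\ge e^{-\eta}V_k(s)$ along it. Squared Hellinger distance does not increase when we pass to the law of the first action, so strictly above the cut, (8) gives
$$\Bigg|\sqrt{\frac{\pi_{k+1}(a^*|s)}{\mathcal G\pi_k(a^*|s)}}-1\Bigg|\le\sqrt{\theta e^\Lambda}=\frac\eta{4H}.$$
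Each action probability therefore has logarithmic error at most $\eta/H$, and the path is faithful.

It remains to bound the probability of the other paths. On prefixes of $\mathcal L$ we have $\pi_0[s]\ge1/C$. For non-terminal $s$ above the cut, (6) and (8) thus give
$$r(s)=\frac{P[s]U(s)}{U(s_0)}\le\frac{2e^\Lambda CH}{J_C}\,\nu_k(s).$$
By (7), the paths containing a history with $\operatorname{err}_k(s)>\theta$ have total $r$-probability at most
$$\frac{2e^\Lambda CH\,\delta'}{J_C\,\theta}=\frac{32e^2C^3H^3\delta'}{\eta^2J_C}\le\frac\varepsilon{2K}.$$
Removing them leaves a set that is clean up to time $k+1$.

Starting from $\mathcal L_0$ and repeating $K$ times, we obtain a large set that is clean up to time $K$. As at the end of Appendix A.3, some $j<K$ has $J_j\ge(1-3\varepsilon/4)J_C$. Finally, $J_K\ge J_j-KH\delta'\ge(1-\varepsilon)J_C$. ∎
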